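# ENTROPIC DOUBLING AND THE TIGHTNESS OF STABILITY–INFORMATION GENERALIZATION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent generalization bounds multiply a stability parameter by the *replace-one information*, which measures what two models trained on neighboring datasets reveal about the replaced sample. We study when these bounds are tight for regular (asymptotically linear) algorithms in fixed dimension. The information is asymptotically at least the entropic doubling $\delta(X)=I(X;X-X')$ of the influence function. It converges to this value for smooth, strongly convex empirical risk minimization (ERM) under a density condition on the gradients.

Our main theorem describes $\delta$ for an arbitrary law on $\mathbb R^d$. First, $\delta$ is finite only if the law is absolutely continuous on countably many parallel affine subspaces. Second, $\delta\ge \frac k2\log 2-22k^{5/3}H_k^{-1/6}$, where $H_k$ is the least entropy of $X$ modulo a subspace of dimension below $k$. This is an entropy power inequality with the sharp leading constant and no assumption on the law.

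It follows that the mutual-information and $\chi^2$ product bounds miss the $1/n$ rate whenever the influence function lacks this flat structure. For ridge-regularized softmax regression, the $\chi^2$ bound can diverge. We then show that a virtual Gaussian perturbation removes the obstruction. For smooth, strongly convex ERM with sub-Gaussian gradients, the perturbed bound recovers the exact leading constant of the generalization error.

## 1 INTRODUCTION

Let $Z_1,\dots,Z_n,Z_1',Z$ be i.i.d. observations and let $\ell(w,z)$ be a loss, with $w\in\mathbb R^d$. A deterministic, permutation-invariant algorithm $\mathcal A$ produces the hypothesis $W=\mathcal A(Z_1,\dots,Z_n)$ and its neighbor $W'=\mathcal A(Z_1',Z_2,\dots,Z_n)$. With $\Delta(z):=\ell(W',z)-\ell(W,z)$, the expected gap between population and empirical loss is $\overline{\mathrm{gen}}=\mathbb E\Delta(Z_1)$.

Anonymous (2026), building on Wang & Mao (2023), bounds this gap using the size of $\Delta$ at the fresh point $Z$ and the replace-one information. Write

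$$I_n:=I(W;Z_1\mid W'),\qquad \Lambda_n(t):=\log\mathbb Ee^{t\Delta(Z)},\qquad \sigma_n^2:=\mathbb E\Delta(Z)^2 .$$

Their results include

$$\overline{\mathrm{gen}}\le B_n:=\inf_{t>0}\frac{I_n+\Lambda_n(t)}{t},\tag{1}$$

$$\overline{\mathrm{gen}}\le \beta\sqrt{2I_n}+cI_n\quad\text{if } \Lambda_n(t)\le\frac{\beta^2t^2}{2(1-ct)}\text{ for }0<t<1/c,\tag{2}$$

$$\overline{\mathrm{gen}}\le\sigma_n\sqrt{I_{\chi^2}(W;Z_1\mid W')}.\tag{3}$$

They verify the optimal rate $1/n$ in three one-dimensional examples. For the Gaussian mean, they find $I_n\to\frac12\log2$. It remains to understand what $I_n$ measures and whether the fast rate survives beyond these examples.

Our starting point is that, for a regular algorithm, $n(W-W')$ is close to $\psi(Z_1)-\psi(Z_1')$, where $\psi$ is the influence function. The old sample is therefore hidden only by its replacement. How well a random vector is hidden by one independent copy is the *entropic doubling* problem of additive combinatorics.

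Our contributions are as follows.

- For regular algorithms, we show that $\liminf I_n$ is at least the entropic doubling of $\psi(Z)$. For smooth, strongly convex ERM under a density condition, this is the limit (Theorem 1).
- We prove a structure theorem and an entropy power inequality for arbitrary laws, including discrete and singular ones (Theorem 2). Consequently, a regular algorithm with $b$ bits of limiting information has an influence function of dimension at most $2b+1$, up to a discrete label of entropy polynomial in $b$.
- We deduce that (2) and (3) can have order $1/n$ for a regular algorithm only if its influence function is flat (Corollary 2). This fails for ridge-regularized softmax regression with bounded continuous features. With ten balanced classes and five features, (3) tends to infinity although $\overline{\mathrm{gen}}=\Theta(1/n)$.
- For smooth, strongly convex ERM with sub-Gaussian gradients, a perturbed form of (1) is asymptotically exact, with no density or flatness condition (Theorem 3).

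## 2 RELATED WORKS

**Tightness of Generalization Bounds.** Bounds (1)–(3) join stability (Bousquet & Elisseeff, 2002) with mutual information (Xu & Raginsky, 2017; Bu et al., 2020). Wu et al. (2025) obtain fast rates under further conditions on the excess loss. Exactly tight expressions are known for the quadratic Gaussian problem (Zhou et al., 2024), the Gibbs algorithm (Aminian et al., 2021), and the 0–1 loss (Lu et al., 2026). Theorem 3 recovers the classical constant of Takeuchi (1976) for general smooth, strongly convex losses. Adding noise only in the analysis is an idea of Neu et al. (2021).

**Discrete Entropy Power Inequalities.** Entropic doubling was developed by Ruzsa (2009), Tao (2010), and Kontoyiannis & Madiman (2014). Tao proved that $H(X+X')-H(X)\ge\frac12\log2-o(1)$ as $H(X)\to\infty$ in torsion-free groups. Explicit versions are known with a smaller constant (Haghighatshoar et al., 2014) or under log-concavity (Gavalakis, 2024; Fradelizi et al., 2024). For discrete laws and $k=1$, Theorem 2(b) is the analogue of Tao's theorem for differences, with a polynomial error term. We are not aware of an earlier version with constant $\frac k2\log 2$ for arbitrary laws.

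**Inverse Theorems.** For finite sets, the sharp dimension in terms of doubling is given by the Freiman–Bilu theorem (Green & Tao, 2006). For finitely supported laws, the results of Green et al. (2025) and Gowers et al. (2025) give a subspace whose dimension and residual entropy are both $O(1+\delta)$. We obtain the sharp coefficient in the dimension, at the price of a larger residual entropy. Our proof uses an information-theoretic version of the sampling argument of Croot & Sisask (2010). The passage from discrete to differential entropy by smoothing follows Tao (2010).

## 3 PRELIMINARIES

Logarithms are natural. We write $h$ for differential entropy and $H$ for discrete entropy, with $H=\infty$ for a law that is not countably supported. An independent copy of a random vector $X$ is denoted by $X'$. Since $W'$ is independent of $Z_1$, we have $I_n=I(Z_1;W,W')$.

**Definition 1 (Entropic Doubling).** For a random vector $X$, let $\delta(X):=I(X;X-X')\in[0,\infty]$.

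By data processing, linear maps cannot increase $\delta$, and invertible ones preserve it.

**Definition 2 (Flat Law).** $X$ is *flat* if there is a linear subspace $V_0$ such that $X$ lies almost surely in countably many translates of $V_0$, and its law is absolutely continuous with respect to Lebesgue measure on each translate.

Discrete laws and laws with a density on $\mathbb R^d$ are flat. A non-atomic law on a parabola is not.

**Definition 3 (Residual Entropy).** For $1\le k\le d$, let $H_k(X):=\inf\{H(X\bmod V):\ V\text{ a linear subspace},\ \dim V<k\}$.

Thus $H_1(X)=H(X)$. If every affine hyperplane has probability zero, then $H_d(X)=\infty$.

**Definition 4 (Regular Algorithm).** Let $D_n:=n(W-W')$, and suppose that $\nabla\ell(\cdot,z)$ is $\kappa$-Lipschitz for all $z$. The algorithm is *regular* if there are a point $w^*$ with $\mathbb E|\ell(w^*,Z)|<\infty$ and a centered function $\psi$ such that, with $g(z):=\nabla\ell(w^*,z)$:

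1. $W\to w^*$ and $D_n\to\psi(Z_1)-\psi(Z_1')$ in probability;
2. $\|g(Z)\|$, $\|W\|$ and $\|D_n\|$ are sub-Gaussian, uniformly in $n$;
3. the matrices $\Sigma:=\mathbb E[gg^\top]$ and $\Gamma:=\mathbb E[\psi\psi^\top]$ satisfy $\operatorname{tr}(\Gamma\Sigma)>0$.

We abbreviate $\psi(Z_1)$, $\psi(Z_1')$ and $g(Z_1)$ to $\psi$, $\psi'$ and $g$. Regularity does not require convexity. Our statements about ERM use the following assumptions.

**Assumption 1.** For some $\mu>0$ and all $w,z$, we have $\mu I\preceq\nabla^2\ell(w,z)\preceq\kappa I$. The Hessian is Lipschitz in $w$, uniformly in $z$. The population loss is finite, and at its minimizer $w^*$ the gradient $g$ is sub-Gaussian and not almost surely zero. We write $J:=\mathbb E\nabla^2\ell(w^*,Z)$.

A ridge penalty can be included in $\ell$, since it cancels in the generalization gap.

**Assumption 2.** For some $\lambda\ge0$ and all $w$, the vector $\nabla\ell(w,Z)-\lambda w$ has a density $p_w\le\bar p$, where $\int\bar p\log_+\bar p<\infty$. The map $(w,u)\mapsto p_w(u)$ is continuous on $\mathbb R^d\times\mathcal O$ for some open set $\mathcal O$ of full Lebesgue measure.

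Asymptotic statements concern a fixed learning problem as $n\to\infty$. Their implicit constants may depend on the problem.

## 4 TIGHTNESS OF STABILITY–INFORMATION BOUNDS

### 4.1 From Replace-One Information to Entropic Doubling

We first record the standard expansion of ERM in replace-one form. It is proved in Appendix B.

**Lemma 1.** *Every regular algorithm satisfies $n\,\overline{\mathrm{gen}}\to-\mathbb E\langle\psi,g\rangle$ and $n^2\sigma_n^2\to2\operatorname{tr}(\Gamma\Sigma)$. Under Assumption 1, ERM is regular with $\psi=-J^{-1}g$, and*

$$\mathbb E\|D_n-(\psi-\psi')\|=O(n^{-1/2}),\qquad n\,\overline{\mathrm{gen}}\to\operatorname{tr}(J^{-1}\Sigma).\tag{4}$$

**Theorem 1.**

*(a) Every regular algorithm satisfies $\liminf_n I_n\ge\delta(\psi)$.*

*(b) For ERM under Assumptions 1 and 2, $\lim_n I_n=\delta(g)=h(g-g')-h(g)<\infty$.*

*(c) For ERM under Assumption 1, with floors taken coordinatewise,*

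$$I_n\ge H\big(\lfloor\sqrt n(\psi-\psi')\rfloor\big)-H\big(\lfloor\sqrt n\,\psi\rfloor\big)-O(1).$$

The proof is in Appendix C. Influence functions are often discrete or supported on low-dimensional surfaces, where the classical entropy power inequality does not apply. We therefore need to understand $\delta$ without a density assumption.

### 4.2 An Entropy Power Inequality for Arbitrary Laws

**Theorem 2.** *Let $X$ be any random vector in $\mathbb R^d$.*

*(a) If $\delta(X)<\infty$, then $X$ is flat.*

*(b) For every $1\le k\le d$,*

$$\delta(X)\ \ge\ \frac k2\log2-\frac{22\,k^{5/3}}{H_k(X)^{1/6}}.\tag{5}$$

The proof is in Appendix D. No moment assumption is made, and (5) does not involve the ambient dimension. Gaussian laws of rank $k$ give equality.

For discrete $X$, we construct $k$ linearly independent shifts that each move the law of $X-X'$ only slightly in total variation. Continuous noise along these shifts then adds little entropy, and the classical inequality applies in the resulting $k$ directions.

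Combining the two theorems shows that the replace-one information must pay for dimension.

**Corollary 1.** *Suppose that a regular algorithm has $I_*:=\liminf_nI_n<\infty$. Then $\psi$ is flat, and there is a linear subspace $V$ with*

$$\dim V\le\frac{2I_*}{\log2}+1,\qquad H(\psi\bmod V)\le C(1+I_*)^{10},$$

*where $C$ is an absolute constant. If $\psi$ gives no mass to affine hyperplanes, then $I_*\ge\frac d2\log2$.*

### 4.3 Consequences for the Unperturbed Bounds

**Corollary 2.**

*(a) Suppose that the algorithm is regular and $\psi$ is not flat. Then $n$ times the right side of (2), for any admissible $\beta,c\ge0$, tends to infinity. The same holds for (3). Moreover,*

$$\liminf_n nB_n\ge\operatorname{ess\,sup}\,\langle\psi'-\psi,g(Z)\rangle.\tag{6}$$

*(b) For ERM under Assumption 1, suppose that $g$ gives no mass to affine hyperplanes. Let $d_{\rm eff}:=(\operatorname{tr}J^{-1}\Sigma)^2/\operatorname{tr}((J^{-1}\Sigma)^2)\le d$. The ratio of (2) to $\overline{\mathrm{gen}}$ has lower limit at least*

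$$\sqrt{2\log2\cdot d/d_{\rm eff}}\ >\ 1.17 .$$

*(c) For ERM under Assumptions 1 and 2, bound (2) is $O(1/n)$ for suitable $\beta,c$.*

Both corollaries are proved in Appendix E. The right side of (6) is the worst-case value of the limiting loss difference. Without flatness, even the optimized bound (1) therefore gains nothing over that worst case to first order.

### 4.4 An Asymptotically Exact Bound

Fix $M\succ0$ and $s\ge1$. Draw $\xi_0\sim\mathcal N(0,s^2M)$ and $\xi,\xi'\sim\mathcal N(0,sM)$, independently of each other and of the data. Define

$$\widetilde W:=W+\frac{\xi_0+\xi}{n},\qquad \widetilde W':=W'+\frac{\xi_0+\xi'}{n}.$$

Let $\widetilde B_{n,s}$ be the expression (1) evaluated on this pair. Unlike in Anonymous (2026), only part of the randomness is shared between the neighbors. The perturbation is used only in the analysis, so $M$ may depend on the data distribution.

**Theorem 3.** *For every regular algorithm, the generalization error of the original output $W$ satisfies*

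$$\overline{\mathrm{gen}}\le\widetilde B_{n,s}+\frac{\kappa(s^2+s)\operatorname{tr}M}{n^2},\tag{7}$$

$$\limsup_{n\to\infty}n\widetilde B_{n,s}\le\sqrt{\operatorname{tr}(M\Sigma)\operatorname{tr}(M^{-1}\Gamma)}+O(s^{-1/2})\quad\text{as }s\to\infty.\tag{8}$$

*For ERM under Assumption 1, the choice $M=J^{-1}$ gives*

$$\lim_{s\to\infty}\limsup_{n\to\infty}\frac{\widetilde B_{n,s}}{\overline{\mathrm{gen}}}=1 .$$

The proof is in Appendix F. Thus one perturbation removes both losses identified in Corollary 2.

## 5 EXAMPLES

### 5.1 Estimating a Mean

**Example 1.** Let $\ell(w,z)=\|w-z\|^2$ and let $W$ be the sample mean.

Here $D_n=Z_1-Z_1'$ exactly, so $I_n\ge\delta(Z)$ for *every* $n$ and every law. For scalar data,

$$I_n\ge\tfrac12\log2-22H(Z)^{-1/6}.$$

The Gaussian limit computed by Anonymous (2026) is thus the smallest possible among non-discrete laws, and nearly so among discrete laws of large entropy.

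If $Z=(U,U^2)$ with $U$ uniform on $[0,1]$, then $Z$ is not flat. Estimating two moments instead of one already makes $I_n=\infty$ for every $n$.

### 5.2 Ridge Regression

**Example 2.** Let $d\ge2$, let $X$ have a continuous, compactly supported density, and let $Y=\langle w_0,X\rangle+N$ with independent nondegenerate Gaussian noise. Take $\ell=\frac12(\langle w,x\rangle-y)^2+\frac\lambda2\|w\|^2$ with $\lambda>0$.

Both assumptions hold (Appendix G). Hence $I_n\to\delta(g)\in[\frac d2\log2,\infty)$. Bound (2) has the correct rate in $n$, but loses at least the factor in Corollary 2(b).

### 5.3 Softmax Regression

**Example 3.** Let $X\in\mathbb R^q$ be bounded and have a density, and let $Y\in\{1,\dots,K\}$ with $K\ge3$. For $\lambda>0$, take

$$\ell(w,(x,y))=\log\sum_{j=1}^Ke^{\langle w_j,x\rangle}-\langle w_y,x\rangle+\frac\lambda2\|w\|^2.$$

Let $\alpha:=\Pr[Y\ne Y']$. Appendix G shows that

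$$I_n\ge\Big(\frac{\alpha q}{2}-o(1)\Big)\log n .\tag{9}$$

For $\alpha>0$, bound (2) is therefore $\Omega(\sqrt{\log n}/n)$, and bound (3) is at least $n^{\alpha q/4-1-o(1)}$. The latter diverges when $\alpha q>4$. The true error is $\Theta(1/n)$, and Theorem 3 recovers its leading constant.

## 6 LIMITATIONS AND FUTURE WORKS

Theorem 2 and Example 1 are non-asymptotic, but our other tightness statements fix the dimension and let $n$ grow. We prove that flatness is necessary for bounded information and that Assumption 2 is sufficient for ERM under Assumption 1. The remaining flat cases are open. Our negative results do not cover bounds based on bounded divergences, such as the Hellinger distance. We have not optimized the error term in (5).

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A PREREQUISITE DEFINITIONS AND LEMMAS

We use the following classical facts.

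**(F1)** If $A,B\in\mathbb R^j$ are independent and the three entropies are finite, then $h(A+B)\ge\frac12h(A)+\frac12h(B)+\frac j2\log2$. This is a form of the entropy power inequality (Stam, 1959).

**(F2)** Suppose that a standard Borel group carries a probability measure equivalent to all its translates. Then it has a locally compact group topology generating its Borel structure, and the measure is equivalent to Haar measure (Mackey, 1957, Theorem 7.1). Borel homomorphisms from such a group to $\mathbb R^d$ are continuous. Every locally compact abelian group has an open subgroup $\mathbb R^j\times K$ with $K$ compact (Rudin, 1962, Theorem 2.4.1).

**(F3)** Relative entropy and mutual information are lower semicontinuous under weak convergence. Comparison with a Gaussian then gives $\limsup h(X_n)\le h(X)$ when $X_n\to X$ weakly and the second moments converge.

**(F4)** If $X\in\mathbb R^r$ is bounded and has a density, then $H(\lfloor NX\rfloor)=(r+o(1))\log N$ (Rényi, 1959).

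**(F5)** If $X_1,\dots,X_m$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_m;Y)$.

Call an abelian group *layered* if it contains $\mathbb R^j$ as a subgroup of countable index. Densities and entropies on it refer to Lebesgue measure on each coset, or to counting measure if $j=0$. For a variable $X$ with density $p_X$, write $\iota_X:=-\log p_X$.

**Lemma 2.** *Let $X$ have a density on a layered group, let $D=X-X'$, and suppose that $\delta=\delta(X)<\infty$. Then $h(X)$ and $h(D)$ are finite, $\delta=h(D)-h(X)$, and*

$$\mathbb E|\iota_X(X)-h(X)|\le2(1+\delta),\qquad \mathbb E|\iota_D(D)-h(X)|\le3(1+\delta).$$

*Proof.* The variables $\iota_D(D)-\iota_X(X')$ and $\iota_D(D)-\iota_X(X)$ are the information densities of $(X,D)$ and $(X',D)$. Each has mean $\delta$. Since $u\log u\ge-1/e$, each has a negative part of mean at most $1/e$, and hence $L^1$ norm at most $1+\delta$.

Thus $\mathbb E|\iota_X(X)-\iota_X(X')|\le2(1+\delta)$. Independence implies that $\iota_X(X)$ is integrable. Jensen's inequality gives the first estimate, and the triangle inequality gives the second. ∎

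**Lemma 3.** *Let $A,B$ be independent and have densities on a layered group, and let $a,b$ be their cosets modulo $\mathbb R^j$. If all entropies below are finite, then*

$$h(A+B)-\frac{h(A)+h(B)}2\ \ge\ \frac j2\log2+H(a+b)-\frac{H(a)+H(b)}2\ \ge\ \frac j2\log 2.$$

*Proof.* The chain rule and conditioning give $h(A+B)\ge H(a+b)+h(A+B\mid a,b)$. Apply (F1) for each value of $(a,b)$, and use $h(A\mid a)=h(A)-H(a)$ and its analogue for $B$. The last inequality follows from $H(a+b)\ge\max\{H(a),H(b)\}$. ∎

## B PROOF OF LEMMA 1

Smoothness gives, for all $w,w',z$,

$$|\ell(w',z)-\ell(w,z)+\langle w-w',g(z)\rangle|\le\kappa\|w-w'\|\big(\|w-w^*\|+\|w'-w^*\|\big).\tag{10}$$

For a regular algorithm and $z\in\{Z_1,Z\}$, it follows that $n\Delta(z)\to\langle\psi'-\psi,g(z)\rangle$ in probability. These variables are uniformly sub-exponential, because they are bounded by products of sub-Gaussian variables. Their moments therefore converge, which proves the first two claims.

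Under Assumption 1, strong convexity gives $\|W-w^*\|\le\mu^{-1}\|n^{-1}\sum_ig(Z_i)\|$. The right side has sub-Gaussian norm $O(n^{-1/2})$. Subtracting the optimality conditions for $W$ and $W'$ yields

$$\bar JD_n=\nabla\ell(W',Z_1')-\nabla\ell(W',Z_1),$$

where $\bar J\succeq\mu I$ is the empirical Hessian averaged over the segment from $W'$ to $W$. The right side differs from $g(Z_1')-g(Z_1)$ by at most $2\kappa\|W'-w^*\|$. Hence $D_n$ is uniformly sub-Gaussian.

Since the Hessians are bounded and Lipschitz, $\mathbb E\|\bar J-J\|^2=O(1/n)$. The Cauchy–Schwarz inequality now gives the first part of (4). The second part is the identity $-\mathbb E\langle\psi,g\rangle=\operatorname{tr}(J^{-1}\Sigma)$. Finally, $\operatorname{tr}(\Gamma\Sigma)=\operatorname{tr}((J^{-1}\Sigma)^2)>0$. ∎

## C PROOF OF THEOREM 1

**Part (a).** Data processing gives $I_n\ge I(\psi;D_n)$. Apply (F3).

**Part (b).** Let $S=(Z_1,\dots,Z_n)$, $S_-=(Z_2,\dots,Z_n)$ and $h_n:=h(nW\mid S_-)$. We first prove

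$$\liminf_nh_n\ge h(\psi).\tag{11}$$

The entropy $h(\psi)=h(g)-\log\det J$ is finite by Assumption 2 and the finite second moment.

Condition on $S_-$ and define

$$\Phi(w):=-\sum_{i\ge2}\nabla\ell(w,Z_i)-\lambda w,\qquad G(w,z):=\nabla\ell(w,z)-\lambda w .$$

By strong convexity, $\Phi$ is a $C^1$ diffeomorphism whose inverse $\omega$ is $((n-1)\mu)^{-1}$-Lipschitz. The optimality condition says that $U:=\Phi(W)$ satisfies $U=G(\omega(U),Z_1)$. Put $\theta:=(\kappa+\lambda)/((n-1)\mu)$ and take $n$ large enough that $\theta\le1$. For every $u$,

$$\|G(\omega(u),Z_1)-u\|\le(1+\theta)\|U-u\|.$$

Consequently,

$$\Pr[\|U-u\|\le r\mid S_-]\le\int_{\|v-u\|\le(1+\theta)r}p_{\omega(u)}(v)\,dv.\tag{12}$$

Cover any compact null set by balls of radius $r$ that meet it and whose doubles have bounded overlap. Apply (12) and let $r\to0$. Since $\bar p$ is locally integrable, the set has conditional probability zero. So $U$ has a conditional density. By Lebesgue differentiation in (12), this density is at most $(1+\theta)^dp_{\omega(u)}(u)$ almost everywhere. A change of variables gives

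$$h_n\ge-d\log(1+\theta)-\mathbb E\log p_W(U)-\mathbb E\log\det\big(-\nabla\Phi(W)/n\big).$$

The last expectation tends to $\log\det J$ by bounded convergence. By continuity, $\log p_W(U)\to\log p_{w^*}(G(w^*,Z_1))$ in probability. The positive parts are uniformly integrable, because they are at most $\log_+\bar p(U)$ and $U$ has density at most $2^d\bar p$. Fatou's lemma gives $\limsup\mathbb E\log p_W(U)\le-h(g)$, which proves (11).

Next, symmetry, (F5), (11) and the bounded second moment of $W$ give

$$I(Z_1;W)\le\frac{I(S_-;W)}{n-1}=\frac{h(nW)-h_n}{n-1}=O\Big(\frac{\log n}{n}\Big).$$

Since $W$ is a function of $S$, we have $h(D_n\mid S)=h(nW'\mid S_-)=h_n$. Therefore

$$I_n=I(Z_1;W)+I(Z_1;D_n\mid W)\le o(1)+I(S;D_n)=o(1)+h(D_n)-h_n .$$

By (F3) and (11), $\limsup I_n\le h(\psi-\psi')-h(\psi)=\delta(\psi)=\delta(g)<\infty$. Part (a) gives the matching lower bound.

**Part (c).** Write $[x]:=\lfloor\sqrt n\,x\rfloor$. By (4), the integer vectors $[D_n]-[\psi-\psi']$ and $[D_n]-[\psi]+[\psi']$ have bounded first moments, and hence bounded entropies. Thus

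$$H([D_n])\ge H([\psi-\psi'])-O(1),\qquad H([D_n]\mid Z_1)\le H([\psi'])+O(1).$$

The claim follows from $I_n\ge I(Z_1;[D_n])$. ∎

## D PROOF OF THEOREM 2

We may assume throughout that $\delta:=\delta(X)<\infty$. Let $D=X-X'$.

### D.1 Finite Doubling Forces Flatness

Let $\nu$ be the law of $D$, which is symmetric. Since $I(X;D)<\infty$, for $P_X$-almost every $x$ the laws of $x-X$ and $X-x$ are absolutely continuous with respect to $\nu$. Convolving two such laws shows that, for almost every pair $(x,x')$, the translate of $\nu$ by $x-x'$ is absolutely continuous with respect to $\nu*\nu$.

Set $\bar\nu:=\sum_{i\ge1}2^{-i}\nu^{*i}$. Let $\mathbb G$ be the set of vectors that translate $\bar\nu$ to an equivalent measure. It is a subgroup of $\mathbb R^d$. It is Borel, because Lebesgue decompositions of kernels can be chosen measurably. The previous paragraph, applied to $x-x'$ and $x'-x$, gives $\nu(\mathbb G)=1$. Hence $\bar\nu(\mathbb G)=1$.

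By (F2), $\mathbb G$ has a locally compact topology with Haar measure equivalent to $\bar\nu$, and its inclusion in $\mathbb R^d$ is continuous. As $\mathbb R^d$ has no nontrivial compact subgroup, $\mathbb G$ has an open subgroup isomorphic to $\mathbb R^j$. Its image is a linear subspace $V_0$. Each coset of $V_0$ in $\mathbb G$ has positive $\bar\nu$-measure, so there are countably many.

Thus $\mathbb G$ is layered. Choose $x_0$ such that the law of $X-x_0$ is absolutely continuous with respect to $\nu$. This law has a density on $\mathbb G$, which proves part (a).

### D.2 Reduction to Discrete Laws

The variable $\bar X:=X\bmod V_0$ is discrete and has finite doubling. Lemmas 2 and 3 give

$$\delta(X)\ge\tfrac j2\log2+\delta(\bar X).$$

If $j\ge k$, this proves (5). Otherwise $H_{k-j}(\bar X)\ge H_k(X)$, so (5) for $(\bar X,k-j)$ implies (5) for $(X,k)$.

We may therefore assume that $X$ takes values in a countable subgroup $\mathbb G$ of $\mathbb R^d$. Lemma 2 gives $H(X)<\infty$. We may also assume that

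$$\delta\le k/2\qquad\text{and}\qquad H_k:=H_k(X)\ge27k,$$

since (5) is trivial otherwise.

### D.3 Independent Almost-Periods Give the Sharp Constant

For $e\in\mathbb G$, let $\tau(e)\in[0,1]$ be the total variation distance between the laws of $D$ and $D+e$.

**Lemma 4.** *If $e_1,\dots,e_k\in\mathbb G$ are linearly independent, then*

$$\delta\ge\frac k2\log2-\log2\sum_{i=1}^k\tau(e_i).$$

*Proof.* Form the quotient of $\mathbb G\times\mathbb R^k$ by the subgroup $\{(\sum_iu_ie_i,-u):u\in\mathbb Z^k\}$. By linear independence, $\mathbb R^k$ embeds in this quotient, and it has countable index. The quotient is therefore layered. Each element has a unique representative in $\mathbb G\times[0,1)^k$, where the reference measure is counting measure times Lebesgue measure.

Let $U,U'$ be uniform on $[0,1)^k$, independent of each other and of $X,X'$. Set $A=(X,U)$ and $B=(-X',U')$, so that $h(A)=h(B)=H(X)$. Write $U+U'=F+c$, with $F\in[0,1)^k$ and $c\in\{0,1\}^k$. Then $F$ is uniform, and $A+B$ has representative $(D+\sum_ic_ie_i,F)$. Lemma 3 yields

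$$H\Big(D+\sum_ic_ie_i\,\Big|\,F\Big)\ge H(X)+\frac k2\log2.\tag{13}$$

Given $F$, the variables $D,c_1,\dots,c_k$ are independent. Add the terms $c_ie_i$ one at a time. By data processing, the $i$-th addition increases the conditional entropy by

$$I\Big(c_i;D+\sum_{l\le i}c_le_l\,\Big|\,F\Big)\le I(c_i;D+c_ie_i\mid F)\le\tau(e_i)\log2 .$$

For the last step, the laws of $D$ and $D+e_i$ have a common component of mass $1-\tau(e_i)$. The channel from $c_i$ is thus a degradation of an erasure channel with that erasure probability.

The left side of (13) is therefore at most $H(D)+\log2\sum_i\tau(e_i)$. Since $\delta=H(D)-H(X)$, the lemma follows. ∎

### D.4 Constructing a Random Almost-Period

Fix an integer $m\ge1$. Let $T,X_1,\dots,X_m$ be independent copies of $X$, and put $O:=(X_1-T,\dots,X_m-T)$. Draw $T'$ afresh from the conditional law of $T$ given $O$. Define the symmetric random shift

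$$Q:=T'-T .$$

**Lemma 5.** $\mathbb E\tau(Q)\le8\sqrt k\,m^{-1/6}$.

*Proof.* Let $Y,Y'$ be further independent copies of $X$. Since $Q-Y+Y'=(T'-Y)+(Y'-T)$, data processing and subadditivity give

$$I(T,T';Q-Y+Y')\le H(T'-Y)+H(Y'-T)-2H(X)=2\delta .$$

The left side equals $H(Q-Y+Y')-H(D)$. Hence $H(Q-Y)\le H(Q-Y+Y')\le H(X)+3\delta$, that is, $I(Q;Q-Y)\le3\delta$. By symmetry, (F5) and data processing,

$$I(X_1;Q-Y)\le\frac1mI(X_1,\dots,X_m;Q-Y)\le\frac{3\delta}m.\tag{14}$$

The pair $(O,T')$ has the same law as $(O,T)$. So $X_1+Q=O_1+T'$ has the law of $X$, and $X_1+(Q-Y)$ has the law of $D$. If $X_1$ is replaced by an independent copy, this sum instead has the law of $D+Q$, with $D$ independent of $Q$. By (14) and Pinsker's inequality,

$$\mathrm{TV}(D,D+Q)\le\sqrt{3\delta/(2m)}\le\sqrt{k/m}.\tag{15}$$

This compares $D$ with a mixture of its shifts. We now pass to the individual shifts. Let $p$ and $p_Q$ be the mass functions of $D$ and $Q$, let $\iota=-\log p$, and define

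$$\Theta:=\Big(1-\frac{p(D+Q)}{p(D)}\Big)_+ .$$

Then $\mathbb E\Theta=\mathbb E\tau(Q)$. For each real $u$, the symmetry of $p_Q$ gives

$$\begin{aligned}\Pr[\iota(D)\le u]-\Pr[\iota(D+Q)\le u]&=\sum_{x,y}(p(x)-p(y))\,p_Q(y-x)\,\mathbf 1\{\iota(x)\le u<\iota(y)\}\\&=\mathbb E\big[\Theta\,\mathbf 1\{\iota(D)\le u<\iota(D+Q)\}\big].\end{aligned}$$

By (15), this quantity is at most $\sqrt{k/m}$.

Take $L\ge1$ and let $E:=\{|\iota(D)-H(X)|\le L\}$. Integrate over $u\in[H(X)-L,\,H(X)+L+1]$. Since $\Theta\le\min\{1,(\iota(D+Q)-\iota(D))_+\}$, on $E$ the indicator equals one on an interval of length at least $\Theta$ within this range. Thus

$$\mathbb E[\Theta^2\mathbf 1_E]\le3L\sqrt{k/m}.$$

Lemma 2 gives $\Pr[E^c]\le3(1+\delta)/L\le6k/L$. Therefore

$$\mathbb E\Theta\le\frac{6k}L+\Big(3L\sqrt{k/m}\Big)^{1/2}.$$

Choosing $L=\sqrt k\,m^{1/6}$ proves the lemma. ∎

**Lemma 6.** *For every linear subspace $V$ with $\dim V<k$, we have $\Pr[Q\in V]\le9mk/H_k$.*

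*Proof.* The coordinates of $O$ are independent given $T$, so $I(T;T')\le I(T;O)\le m\delta$.

Let $\pi$ be the quotient map by $V$, and put $H_V:=H(\pi X)\ge H_k$. Since $\delta(\pi X)\le\delta$, Lemma 2 gives

$$\Pr[\iota_{\pi X}(\pi T)\le H_V/2]\le4(1+\delta)/H_V .$$

Consider the event $\{\pi T=\pi T',\ \iota_{\pi X}(\pi T)>H_V/2\}$. Under the product of the marginals of $T$ and $T'$, it has probability at most $e^{-H_V/2}$. Data processing for its indicator shows that its true probability is at most $2(m\delta+\log2)/H_V$. Adding the two bounds and using $\delta\le k/2$ proves the claim. ∎

### D.5 Conclusion

Take $m=\lfloor H_k/(27k)\rfloor\ge H_k/(54k)$. By Lemma 5 and Markov's inequality, $\tau(Q)\le16\sqrt k\,m^{-1/6}$ with probability at least $1/2$. By Lemma 6, $Q$ lies in any fixed subspace of dimension below $k$ with probability at most $1/3$.

The set $\{e:\tau(e)\le16\sqrt k\,m^{-1/6}\}$ is therefore contained in no such subspace, and so it contains $k$ linearly independent vectors. Lemma 4 gives

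$$\frac k2\log2-\delta\le16\log2\cdot k^{3/2}\Big(\frac{54k}{H_k}\Big)^{1/6}\le\frac{22k^{5/3}}{H_k^{1/6}}.\qquad∎$$

## E PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Theorem 1(a) gives $\delta(\psi)\le I_*$, so $\psi$ is flat. Let $k=\lfloor2I_*/\log2\rfloor+2$. If $k>d$, take $V=\mathbb R^d$. Otherwise $\frac k2\log2-I_*\ge\frac12\log2$, and (5) gives

$$H_k(\psi)\le(44/\log2)^6k^{10}.$$

Choose $V$ within one nat of the infimum in Definition 3. The final assertion is (5) with $k=d$ and $H_d=\infty$. ∎

**Corollary 2.** Letting $t\to0$ in the condition of (2) gives $\beta\ge\sigma_n$. Jensen's inequality gives $I_{\chi^2}\ge e^{I_n}-1$. Bounds (2) and (3) are therefore at least

$$\sigma_n\sqrt{2I_n}\qquad\text{and}\qquad\sigma_n\sqrt{e^{I_n}-1},\tag{16}$$

respectively. By Lemma 1, $n\sigma_n$ has a positive limit.

(a) Theorems 1(a) and 2(a) give $I_n\to\infty$, which settles (2) and (3). Let $a$ be below the essential supremum in (6). By (10), there is $p>0$ with $\Pr[n\Delta(Z)>a]\ge p$ for all large $n$. Then $\Lambda_n(t)\ge ta/n+\log p$ for all $t>0$. Once $I_n\ge-\log p$, we obtain $nB_n\ge a$.

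(b) Insert $n^2\sigma_n^2\to2\operatorname{tr}((J^{-1}\Sigma)^2)$ and $\liminf I_n\ge\frac d2\log2$ into (16), and compare with (4).

(c) The variables $n\Delta(Z)$ are centered and uniformly sub-exponential, so we may take $\beta,c=O(1/n)$. Theorem 1(b) gives $I_n=O(1)$. ∎

## F PROOF OF THEOREM 3

The perturbed neighbors have the same law, and $\widetilde W'$ is independent of $Z_1$. Hence the generalization error of $\widetilde W$ equals $\mathbb E\widetilde\Delta(Z_1)$, where $\widetilde\Delta(z)=\ell(\widetilde W',z)-\ell(\widetilde W,z)$. The Donsker–Varadhan inequality bounds this by $\widetilde B_{n,s}$.

The perturbation is centered and independent of the data. By smoothness, it changes each of the expected population and empirical losses by at most $\kappa\,\mathbb E\|\xi_0+\xi\|^2/(2n^2)$. This proves (7).

**Information.** Let $R:=(Z_2,\dots,Z_n,Z_1',\xi_0+\xi')$. It is independent of $Z_1$ and determines $\widetilde W'$. Given $R$, the noise $\xi_0+\xi$ is Gaussian with covariance $vM$, where

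$$v=s^2+s-\frac{s^4}{s^2+s}\ge2s-1 .$$

Comparing with the Gaussian of covariance $vM$ centered at $\mathbb E[n\widetilde W\mid R]$ gives

$$I(\widetilde W;Z_1\mid\widetilde W')\le I(\widetilde W;Z_1\mid R)\le\frac{\mathbb E\|nW-\mathbb E[nW\mid R]\|_{M^{-1}}^2}{2v}=\frac{\mathbb E\|D_n\|^2_{M^{-1}}}{4v}.$$

The right side tends to $a/(2v)$, where $a:=\operatorname{tr}(M^{-1}\Gamma)>0$.

**Stability.** The variable $Y_n:=n\widetilde\Delta(Z)$ is centered. By (10), it converges in probability to $\langle\psi'-\psi+\xi'-\xi,g(Z)\rangle$. For $n\ge s$, its sub-exponential norm is at most $C\sqrt s$, where constants do not depend on $n$ or $s$. Hence

$$\mathbb EY_n^2\to2\operatorname{tr}(\Gamma\Sigma)+2sb,\qquad b:=\operatorname{tr}(M\Sigma)>0.$$

The inequality $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ gives, for $0<u\le c_0/\sqrt s$,

$$\log\mathbb Ee^{uY_n}\le\frac{u^2}2\mathbb EY_n^2+C'u^3s^{3/2}.$$

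**Combination.** Take $t=nu$ in (1), with $u=\sqrt{a/b}/(2s)$. This is admissible for large $s$, and gives

$$\limsup_nn\widetilde B_{n,s}\le\frac{a}{2(2s-1)u}+u\big(\operatorname{tr}(\Gamma\Sigma)+sb\big)+C'u^2s^{3/2}=\sqrt{ab}+O(s^{-1/2}).$$

This is (8). For ERM, $\Gamma=J^{-1}\Sigma J^{-1}$, so $M=J^{-1}$ gives $a=b=\operatorname{tr}(J^{-1}\Sigma)$. The last assertion follows from (4), (7) and (8). ∎

## G CALCULATIONS FOR EXAMPLES 2 AND 3

In both examples, the bounded features and the ridge penalty give Assumption 1.

**Example 2.** We have $\nabla\ell(w,Z)-\lambda w=rX$, where $r=\langle w-w_0,X\rangle-N$. If $\varphi$ is the density of $-N$, then

$$p_w(u)=\int|r|^{-d}\,p_X(u/r)\,\varphi\big(r-\langle w-w_0,u/r\rangle\big)\,dr .$$

Suppose that $\|X\|\le\rho$. The integrand vanishes for $|r|<\|u\|/\rho$, so $p_w(u)\le C\|u\|^{1-d}=:\bar p(u)$. This envelope satisfies $\int\bar p\log_+\bar p<\infty$. Dominated convergence gives joint continuity for $u\ne0$, so Assumption 2 holds.

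**Example 3.** Let $\mathsf s(x)$ be the vector of softmax probabilities at $w^*$, and let $\mathsf e_y$ be the $y$-th coordinate vector. Then

$$g(x,y)=(\mathsf s(x)-\mathsf e_y)\otimes x+\lambda w^*.$$

Thus $\psi$ lies in $K$ Lipschitz images of a bounded subset of $\mathbb R^q$, and

$$H(\lfloor\sqrt n\,\psi\rfloor)\le\tfrac q2\log n+O(1).$$

Fix labels $y,y'$ of positive probability. The map $(x,x')\mapsto g(x,y)-g(x',y')$ is real-analytic on $\mathbb R^{2q}$. Its derivative at the origin is

$$(u,u')\mapsto a_y\otimes u-a_{y'}\otimes u',\qquad a_y:=K^{-1}\mathbf 1-\mathsf e_y .$$

Since $K\ge3$, the vectors $a_y,a_{y'}$ are linearly independent when $y\ne y'$. The rank $r$ of the derivative is then $2q$. It is $q$ when $y=y'$. The same ranks hold for $\psi-\psi'$, because $J$ is invertible.

By analyticity, some $r\times r$ minor of the Jacobian is nonzero almost everywhere. Given the labels, the corresponding $r$ coordinates of $\psi-\psi'$ therefore have a joint density. Applying (F4) conditionally on the labels gives

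$$H\big(\lfloor\sqrt n(\psi-\psi')\rfloor\big)\ge\Big(\frac{(1+\alpha)q}2-o(1)\Big)\log n .$$

Theorem 1(c) now yields (9). The lower bounds on (2) and (3) follow from (16). ∎
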